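\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Active Learning of Strict Partial Orders from a Faulty Oracle:\\
The Price of Deduction Is Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An active learner for a strict partial order saves queries by deducing labels
from the answers it already has. Such a learner never meets a contradiction, so
it cannot notice a wrong answer, and it passes the mistake on to other pairs.
We determine how small a query strategy can make this amplification. For an
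oracle that never affirms both directions of a pair, the optimal factor on $n$
elements lies between $2-O(n^{-1/48})$ and $2-2/n$. The upper bound holds for
any number of errors. The lower bound needs only one error, holds for all
adaptive randomized strategies, and rests on a sharp inequality for edge
orderings that we prove with polynomials. A learner that also asks the
deducible pairs can achieve $8/5$, so skipping them has a provable cost in
accuracy.
\end{abstract}

\section{Introduction}
When the labels in a pool are logically related, an active learner can obtain
many of them without asking. \citet{liang} built such a learner for strict
partial orders and applied it to prerequisite relations between concepts. After
each query it adds every positive and negative label that follows from the
order axioms, and it selects the next query among the pairs left over. Their
oracle is always right, and they name noisy oracles as future work.

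Deduction changes the effect of noise. Both answers to an unlabeled pair are
consistent with everything known, so a wrong answer is always accepted and then
used as a premise. How far it spreads depends on the order of the queries. This
suggests judging a query strategy by the errors it creates, as well as by the
queries it saves.

\medskip
\noindent\textbf{Problem.} An oracle disagrees with an unknown strict order on
$k$ pairs. A learner labels all pairs and never asks one whose label it can
deduce. What is the least $\alpha$ for which some query strategy guarantees at
most $\alpha k$ wrong labels in expectation?
\medskip

The closest work is that of \citet{gui}, who study how errors are amplified
when constraints are used to prune queries to a noisy oracle. For $m$ records
that all describe one entity, they show that the first-order amplification of
independent noise is the average distance in the tree of queried pairs. It is
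minimized by a star, with value $2(m-1)/m$. For total orders,
\citet{ailonmohri} proved that QuickSort at most doubles the expected error of
a pairwise classifier, using the pivot analysis of \citet{acn}.
\citet{ailonliberty} compare a clustering with an unknown ground truth in the
same way. Query counts for partial orders with a correct oracle are studied by
\citet{faigle} and \citet{dkmrv}. We know of no earlier determination of the
optimal amplification for partial orders.

The main difficulty is the lower bound. Inside an equivalence class, any two
labels of a triangle imply the third, so every query is risky. A strict order
has no such symmetry. It is determined by its covering and critical pairs, and
flipping one of these yields another strict order at distance one. A strategy
that guessed these pairs would not amplify a single error at all. A lower bound
must therefore hide the safe pairs, and must do so against a learner that
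adapts to everything it sees.

This paper makes three contributions. First, we show that random pivots achieve
the factor $2$ for all strict orders, provided the oracle never affirms both
directions of a pair. This adapts the arguments of \citet{acn},
\citet{ailonmohri} and \citet{cflm}. Second, and mainly, we prove that no
strategy achieves a smaller constant. Third, we show that the random and
deterministic strategies in the framework of \citet{liang} have polynomial
amplification, while a learner that reads every label can go below~$2$.

\section{Reasoning with a Faulty Oracle}

\subsection{Preliminary}
Let $V$ have $n\ge3$ elements. Throughout, the pool $\Pi$ consists of all
ordered pairs of distinct elements, a \emph{relation} is a subset of $\Pi$, and
$\sd$ is symmetric difference.

\begin{definition}[Strict Order]
A relation $R$ is \emph{asymmetric} if it contains no $2$-cycle
$\{(x,y),(y,x)\}$. A \emph{violation} of $R$ is a triple $(x,y,z)$ of distinct
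elements with $(x,y),(y,z)\in R$ and $(x,z)\notin R$. These are the three
\emph{pairs of the violation}. A \emph{strict order} is an asymmetric relation
without violations.
\end{definition}

\begin{definition}[Oracle]
An \emph{oracle} is a relation $W$, fixed before learning starts. It answers
$+$ on the pairs in $W$ and $-$ on the others. Its \emph{errors} with respect
to a strict order $G$ are the pairs in $W\sd G$.
\end{definition}

An annotator who chooses among ``$x$ before $y$'', ``$y$ before $x$'' and
``neither'' for each $\{x,y\}$ defines an asymmetric oracle. This is our main
model. Arbitrary oracles are also treated in Section~\ref{sec:pivot}.

\begin{definition}[Closure; \citealp{liang}]
A partial labeling of $\Pi$ is \emph{closed} if, for all distinct $a,b,c$:
\begin{enumerate}
\item[(i)] if $(a,b)$ and $(b,c)$ are positive, then $(a,c)$ is positive;
\item[(ii)] if $(a,b)$ is positive and $(a,c)$ is negative, then $(b,c)$ is
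negative;
\item[(iii)] if $(b,c)$ is positive and $(a,c)$ is negative, then $(a,b)$ is
negative;
\item[(iv)] if $(a,b)$ is positive, then $(b,a)$ is negative.
\end{enumerate}
The \emph{closure} of a labeling is obtained by applying these rules
exhaustively.
\end{definition}

The rules are sound: a strict order that agrees with a labeling agrees with its
closure.

\begin{proposition}\label{prop:free}
If a pair is unlabeled in a closed labeling, then some strict order agreeing
with the labeling contains the pair, and another omits it.\footnote{All proofs
are given in the supplemental material.}
\end{proposition}

\subsection{Error Amplification}
A \emph{deductive learner} starts with no labels. While an unlabeled pair
remains, it selects one, records the oracle's answer, and takes the closure.
This is Algorithm~1 of \citet{liang} on the pool $\Pi$, with any seed pairs
processed one at a time. The \emph{query strategy} that selects the pair may be
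any randomized function of the history, with no limit on computation. By
Proposition~\ref{prop:free}, no conflict arises for any oracle. The final
labels form a strict order $\widehat G$ that agrees with every answer received.

\begin{definition}[Amplification]
The \emph{amplification} of a query strategy is the maximum of
\[
\frac{\E|\widehat G\sd G|}{|W\sd G|}
\]
over strict orders $G$ and asymmetric oracles $W\ne G$. We write $\alpha_n$ for
its infimum over all strategies.
\end{definition}

Editing $\widehat G$ afterwards is not an option for a learner that must be
exact when the oracle is right. The same transcript arises when both the truth
and the oracle equal $\widehat G$.

\section{A Pivot Query Strategy}\label{sec:pivot}
Algorithm~\ref{alg:pivot} takes the elements in random order, and labels all
pairs containing one element before it moves to the next.

\begin{algorithm}[h]
\caption{The Pivot strategy.}\label{alg:pivot}
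\begin{algorithmic}
\State Draw a uniformly random ordering $v_1,\dots,v_n$ of $V$
\For{$t=1,\dots,n$ and each $u\ne v_t$}
  \For{$e\in\{(v_t,u),(u,v_t)\}$, in an order set by a fresh fair coin}
    \If{$e$ is unlabeled}
      \State Query $e$, record the answer, and take the closure
    \EndIf
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every strict order $G$ and every asymmetric oracle $W$, Pivot satisfies
\[
\E|\widehat G\sd G|\le(2-2/n)\,|W\sd G|.
\]
For an arbitrary oracle, the same holds with the factor $3-4/n$.
\end{theorem}

The factor $2-2/n$ extends to arbitrary oracles if the learner may check each
positive answer by asking the reverse pair. When both answers are positive, it
keeps the direction chosen by a fair coin fixed for that unordered pair. It
then faces an asymmetric oracle $W'$, and $\E|W'\sd G|\le|W\sd G|$ because
every $2$-cycle contains an error.

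Pivot also retains the savings that motivate deduction. Recall that the width
of an order is the size of its largest antichain.

\begin{proposition}\label{prop:queries}
If $W=G$ has width $w$, then Pivot makes at most $4nw\ln(1+n/w)$ queries in
expectation.
\end{proposition}

This is within a logarithmic factor of the optimal worst-case bound
$O(n(w+\log n))$ of \citet{dkmrv}.

\section{Limits of All Query Strategies}

\subsection{Strict Orders from Triangle-Free Graphs}\label{sec:encode}
Let $K$ be the complete tripartite graph on disjoint sets
$V_1,V_2,V_3\subseteq V$, each of size $m$. For a set $\Gamma$ of its edges,
define
\begin{align*}
G(\Gamma)={}&\{(a,b)\in (V_1\times V_2)\cup(V_2\times V_3): ab\in\Gamma\}\\
&\cup\{(a,c)\in V_1\times V_3: ac\notin\Gamma\}.
\end{align*}
This relation is asymmetric, and its violations are exactly the triangles of
$\Gamma$. So it is a strict order if and only if $\Gamma$ is triangle-free.

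Suppose $\Gamma$ is triangle-free and two vertices in different parts have
$s\ge1$ common neighbors. A wrong answer on that pair then forces $s+1$ wrong
labels. The learner escapes only if it first discovers both edges to one of the
common neighbors. We hide such a pair in a sparse random graph, where finding a
single edge gives no warning. The learner's protection on a pair is then
governed by the number of triangles of $K$ whose other two sides it has already
asked.

\subsection{An Inequality for Edge Orderings}
No order of asking can make these numbers large too often. We write
$x_+=\max(x,0)$.

\begin{theorem}\label{thm:grid}
Order the $3m^2$ edges of $K$ arbitrarily, and let $c_e$ be the number of
triangles in which $e$ is the last edge. For every integer $0\le k\le m$,
\begin{equation}\label{eq:grid}
\sum_e (k-c_e)_+\ \ge\ 3mk^2-k^3 .
\end{equation}
Consequently, for every integer $s\ge2$,
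\begin{equation}\label{eq:moment}
\frac1{3m^2}\sum_e\Bigl(1-\frac{c_e}m\Bigr)^s\ \ge\ \frac2{s+2}-\frac sm .
\end{equation}
\end{theorem}

Inequality~\eqref{eq:grid} is sharp for all $k$ at once. Take the vertices from
the three parts in rotation, and list the remaining edges at each vertex. Then
$3m-1$ edges have $c_e=0$, and $6(m-j)$ edges have $c_e=j$ for $1\le j\le m$,
which gives equality.

The proof views vertices as planes, edges as lines and triangles as points, and
counts the conditions needed to glue polynomials along the lines. Dimension
arguments of this kind come from weak saturation and bootstrap percolation
\citep{kalai,hhq}.

\subsection{Bounds on the Amplification}
\begin{theorem}\label{thm:lower}
For every query strategy there are a strict order $G$, with no chain of more
than three elements, and an asymmetric oracle $W$ with exactly one error, such
that
\[
\E|\widehat G\sd G|\ \ge\ 2-O(n^{-1/48}).
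\]
The implied constant is absolute.
\end{theorem}

\begin{corollary}
$2-O(n^{-1/48})\le\alpha_n\le2-2/n$. In particular, $\alpha_n\to2$.
\end{corollary}

Checking the reverse of a positive answer reveals nothing about an asymmetric
oracle. Hence $2$ is also the optimal constant for arbitrary oracles when that
check is allowed.

\section{Comparison with Other Learners}
Two of the strategies of \citet{liang} use no features. Random-R asks a
uniformly random unlabeled pair. CNT asks a pair that maximizes the number of
new labels under the less favorable answer, and is deterministic once its seeds
and tie-breaking are fixed.

\begin{proposition}\label{prop:others}
Random-R has amplification at least $\frac23\sqrt n$. Every deterministic
strategy has amplification at least $n-1$.
\end{proposition}

Some amplification is caused merely by requiring the output to be a strict
order. The next theorem shows that this does not account for the factor~$2$.

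\begin{theorem}\label{thm:full}
For every relation $W$ there is a random strict order $O$, whose distribution
depends only on $W$, such that $\E|O\sd G|\le\frac85|W\sd G|$ for all strict
orders $G$. The constant cannot be replaced by one below $\frac43$, even for
asymmetric $W$.
\end{theorem}

The proof uses the minimax theorem and does not give an efficient algorithm. It
mixes a pivot solution with a random sample, an idea from rank aggregation
\citep{acn}, where the constant $8/5$ also arises \citep{vzw}.
Table~\ref{tab:summary} collects the bounds.

\begin{table}[h]
\centering
\begin{tabular}{lcl}
\toprule
\textbf{Learner} & \textbf{Skips deducible pairs} & \textbf{Amplification}\\
\midrule
Any deterministic strategy & yes & at least $n-1$\\
Random-R & yes & at least $\frac23\sqrt n$\\
Any strategy & yes & at least $2-O(n^{-1/48})$\\
Pivot & yes & at most $2-2/n$\\
Best learner reading all of $W$ & no & between $4/3$ and $8/5$\\
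\bottomrule
\end{tabular}
\caption{Worst-case amplification for asymmetric oracles.}
\label{tab:summary}
\end{table}

\section{Conclusion}
A learner that deduces every label it can must, in the worst case, turn one
wrong answer into almost two wrong labels in expectation. Random pivots meet
this bound for any number of errors. Three questions remain open here:
(i) the optimal constant, between $2$ and $3$, when the oracle has $2$-cycles
and reverse checks are forbidden; (ii) the optimal constant, between $4/3$ and
$8/5$, when all labels are read; and (iii) the optimal amplification when the
pool contains only some of the pairs.

\clearpage
\appendix
\section{Supplemental Material}

\subsection{Proof of Proposition~\ref{prop:free}}
Let $(a,b)$ be unlabeled and let $P$ be the set of positive pairs. By rules (i)
and (iv), $P$ is a strict order. It agrees with the labeling and omits $(a,b)$.

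Write $x\preceq y$ if $x=y$ or $(x,y)\in P$. By (iv), $b\not\preceq a$. So
$P\cup\{(a,b)\}$ is acyclic, and its transitive closure
$P'=P\cup\{(x,y):x\preceq a,\ b\preceq y\}$ is a strict order. Suppose a pair
$(x,y)$ with $x\preceq a$ and $b\preceq y$ is negative. Then $(a,y)$ is
negative, by (ii) or because $x=a$. Hence $(a,b)$ is negative, by (iii) or
because $y=b$. This is a contradiction, so $P'$ agrees with the labeling. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\subsubsection{Repairing the oracle}
We describe the run as a sequence of edits to $W$. Put $W_0=W$, and obtain
$W_t$ from $W_{t-1}$ in two steps, where $v=v_t$.

\emph{Tie-breaking.} From each $2$-cycle containing $v$, delete the pair that
Algorithm~\ref{alg:pivot} examines second in stage $t$. Call the result $R$.

\emph{Forcing.} For $x\ne v$, let $h(x)=-1$ if $(x,v)\in R$, let $h(x)=1$ if
$(v,x)\in R$, and let $h(x)=0$ otherwise. A pair $(x,y)$ avoiding $v$ is
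\emph{forced in} if $h(y)-h(x)=2$, and \emph{forced out} if $h(x)>h(y)$. Add
the former pairs to $R$ and remove the latter. The result is $W_t$.

Call an element \emph{clean} in a relation if it lies in no $2$-cycle and no
violation. Part (b) below is the counterpart for orders of Lemma~2.2 of
\citet{cflm} for metrics.

\begin{lemma}\label{lem:repair}
(a) Forcing changes a pair $(x,y)$ avoiding $v$ if and only if it is a pair of
a violation of $R$ on $\{v,x,y\}$.
(b) Forcing creates no $2$-cycle and no violation, and $v$ is clean in $W_t$.
(c) If $u\ne v$ is clean in $W_{t-1}$, then no pair containing $u$ changes in
stage $t$, and $u$ is clean in $W_t$.
\end{lemma}

\begin{proof}
(a) The triple $(x,v,y)$ is a violation exactly when $(x,y)\notin R$ is forced
in. The triple $(v,x,y)$ is a violation exactly when $(x,y)\in R$ and
$h(x)=1>h(y)$. The triple $(x,y,v)$ is a violation exactly when $(x,y)\in R$
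and $h(x)>-1=h(y)$. The last two cases together cover $h(x)>h(y)$.

(b) The reverse of a pair forced in is forced out, so no $2$-cycle appears.
Forcing a second time would change nothing, so by (a) no violation of $W_t$
contains $v$. Let $(x,y,z)$ be a violation of $W_t$ avoiding $v$. Since $(x,y)$
and $(y,z)$ are present, $h(x)\le h(y)\le h(z)$. Since $(x,z)$ is absent,
$h(z)-h(x)\le1$. Thus none of the three pairs is forced, and $(x,y,z)$ was
already a violation of $R$.

(c) Tie-breaking deletes no pair containing $u$. Deleting $(x,y)$ from a
$2$-cycle can create a violation containing $u$ only in the form $(x,u,y)$. In
that case $(u,y),(y,x)\in W_{t-1}$, and $(u,x)\notin W_{t-1}$ because
$(x,u)\in W_{t-1}$. So $(u,y,x)$ would be a violation of $W_{t-1}$, which is
impossible. Hence $u$ is clean in $R$, and (a) and (b) finish the proof.
\end{proof}

It follows that $W_n$ is a strict order, and that the pairs containing $v_t$
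are final after the tie-breaking of stage $t$. A pair forced in stage $t$ is
also final, since a later change would put $v_t$ in a violation. In particular,
\emph{each pair changes at most once}. If $W$ is asymmetric, so is every $W_t$.

\subsubsection{The learner outputs $W_n$}
We show by induction that every answer agrees with $W_n$. By soundness, so does
every label. Suppose $e$ is queried in stage $t$. All pairs containing
$v_1,\dots,v_{t-1}$ are already labeled as in $W_n$, so $e$ contains none of
these elements. If $e$ had been forced in an earlier stage, one of the rules
(i)--(iii) would have labeled it. Hence $e$ has the same value in $W_{t-1}$ as
in $W$.

If tie-breaking in stage $t$ deleted $e$, then the reverse pair would belong to
$W_n$ and would already have been examined. It would be labeled positive, and
rule (iv) would have labeled $e$. So $e$ never changes, and the answer agrees
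with $W_n$.

\subsubsection{Counting errors}
Call a change made by forcing \emph{good} if it brings the pair into agreement
with $G$, and \emph{bad} otherwise. Let $N_{\rm good}$ and $N_{\rm bad}$ be
their total numbers. We claim that
\begin{equation}\label{eq:charge}
\E N_{\rm bad}\le\kappa\,\E N_{\rm good},
\end{equation}
with $\kappa=2$ for asymmetric $W$ and $\kappa=3$ in general.

Condition on the stages before $t$, and let $X$ be a set of three elements that
have not been pivots. For an ordered pair $e$ within $X$, let $f_X(e)$ be the
probability, over the coins, that forcing changes $e$ when $v_t$ is the third
element of $X$. It depends only on the restriction of $W_{t-1}$ to $X$. Since
$v_t$ is uniform, forcing changes a pair $e$ in stage $t$ with probability
$\sum_X f_X(e)/(n-t+1)$, summed over such $X$ containing both ends of $e$. So
\eqref{eq:charge} follows once we show, for every $X$, that
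\begin{equation}\label{eq:local}
\sum_e f_X(e)\ \le\ (\kappa+1)\sum_{e\in W_{t-1}\sd G}f_X(e).
\end{equation}
Note that every violation has a pair in $W_{t-1}\sd G$.

Suppose $X$ has no $2$-cycle. By Lemma~\ref{lem:repair}(a), $f_X$ is the
indicator of the pairs of violations on $X$. If there is a violation, the
relation on $X$ is a directed path of length two or a directed $3$-cycle. For
the path, three pairs have $f_X=1$ and at least one is wrong. For the cycle,
all six pairs have $f_X=1$. There are three violations and each pair belongs to
at most two, so at least two pairs are wrong. Thus \eqref{eq:local} holds with
$\kappa=2$.

Now suppose $X=\{x,y,z\}$ has a $2$-cycle on $\{x,y\}$, and abbreviate $(x,y)$
as $xy$. If this is the only $2$-cycle and $z$ relates to $x$ and $y$ in the
same way, then $f_X=0$. Up to renaming and reversing all pairs, the remaining
cases are as follows.
\begin{center}
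\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llcc}
\toprule
Pairs besides $xy,yx$ & Nonzero values of $f_X$ & Total & On wrong pairs\\
\midrule
$zy$ & $yx$: $1$;\quad $zy,zx$: $\frac12$ & $2$ & $\ge\frac12$\\
$xz,zy$ & $yx$: $1$;\quad $zy,zx,xz,yz$: $\frac12$ & $3$ & $\ge1$\\
$xz,zx$ & $xy,yx,xz,zx$: $\frac12$;\quad $yz,zy$: $\frac14$ & $\frac52$ & $\ge1$\\
$xz,zx,yz$ & $zx,xy$: $\frac12$;\quad $yz,zy$: $\frac14$ & $\frac32$ & $\ge\frac12$\\
$xz,zx,yz,zy$ & all six: $\frac14$ & $\frac32$ & $\ge\frac34$\\
\bottomrule
\end{tabular}
\end{center}
The last column is justified as follows. Row 1 has the violation $(z,y,x)$. In
row 2, either $yx$ is wrong, or each of the violations $(z,y,x)$ and $(y,x,z)$
has its own wrong pair. In rows 3 and 5, every $2$-cycle has a wrong pair. In
row 4, either $zx$ or $xy$ is wrong, or else $zy\in G$ and both $zy$ and $yz$
are wrong. So \eqref{eq:local} holds with $\kappa=3$, and \eqref{eq:charge} is
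proved.

Let $k=|W\sd G|$. Good changes affect distinct pairs of $W\sd G$, none of which
contains $v_1$. Hence $\E N_{\rm good}\le(1-2/n)k$. Tie-breaking does not
increase the expected number of errors, because it deletes a uniformly random
one of two pairs of which at least one is wrong. Therefore
\[
\E|\widehat G\sd G|\le k+\E N_{\rm bad}-\E N_{\rm good}
\le k+(\kappa-1)(1-2/n)k,
\]
which gives both bounds. \qed

\subsection{Proof of Proposition~\ref{prop:queries}}
Call $z\notin\{a,b\}$ a \emph{witness} for $(a,b)$ if $(a,z),(z,b)\in G$, or if
$(b,z)\in G$ and $(a,z)\notin G$. If a witness is a pivot before both $a$ and
$b$, then rule (i) or (iii) labels $(a,b)$. A pair with at least $j-1$
witnesses is thus queried with probability at most $2/(j+1)$.

By Dilworth's theorem, $V$ is a disjoint union of $w$ chains. Fix $a$ and one
of the chains, $C$. Among the $b\in C$ with $(a,b)\in G$, the $j$-th lowest
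gives a pair with at least $j-1$ witnesses. So does the $j$-th highest among
the $b\in C\setminus\{a\}$ with $(a,b)\notin G$. The expected number of queries
$(a,b)$ with $b\in C$ is therefore at most
$2\sum_{j=1}^{|C|}2/(j+1)\le4\ln(1+|C|)$. Sum over $a$ and $C$ and use
concavity of the logarithm. \qed

\subsection{Proof of Theorem~\ref{thm:grid}}
The case $k=0$ is trivial, so let $k\ge1$. Identify the $i$-th vertex of $V_j$
with the plane $x_j=i$ in $\mathbb R^3$. An edge is then the line where two
planes meet, and a triangle is a point of $\{1,\dots,m\}^3$.

Consider the families $(f_v)$ in which each $f_v$ is a polynomial on the plane
$v$, of degree less than $k$ in each of its two free coordinates. They form a
vector space of dimension $3mk^2$. Go through the edges in the given order. At
$e=uv$, restrict to the subspace in which $f_u=f_v$ on the line $e$.

If $uw$ and $vw$ precede $e$, then the earlier restrictions give $f_u=f_w=f_v$
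at the point $u\cap v\cap w$. So on the line $e$, the difference $f_u-f_v$ is a
univariate polynomial of degree less than $k$ that already vanishes at $c_e$
fixed distinct points. Such polynomials form a space of dimension $(k-c_e)_+$.
Hence the step at $e$ lowers the dimension by at most $(k-c_e)_+$.

The final space has dimension at most $k^3$. Indeed, each of its families has a
well-defined value at each point of $\{1,\dots,k\}^3$. Suppose all these values
are zero. The polynomials on the planes $x_1=1,\dots,k$ vanish on $k\times k$
grids, so they are zero. Each polynomial on a plane of $V_2$ or $V_3$ then
vanishes on the $k$ lines $x_1=1,\dots,k$, so it is zero. Finally, each
polynomial on a plane of $V_1$ vanishes on the $k$ lines $x_2=1,\dots,k$, so it
is zero too. This proves \eqref{eq:grid}.

For \eqref{eq:moment}, let $g(x)=x^2-x^3/3$, so that $0\le g'\le1$ on $[0,1]$.
Applying \eqref{eq:grid} with $k=\lfloor xm\rfloor$ gives
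\[
\frac1{3m^2}\sum_e\Bigl(x-\frac{c_e}m\Bigr)_+\ \ge\ g(k/m)\ \ge\ g(x)-\frac1m
\qquad(0\le x\le1).
\]
Integrate against $s(s-1)(1-x)^{s-2}\,dx$, which has total mass $s$. Each term
$(x-\gamma)_+$ integrates to $(1-\gamma)^s$. After two integrations by parts,
$g$ integrates to $\int_0^1(1-x)^sg''(x)\,dx=2/(s+2)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We may assume that $n$ is large. Use the construction of
Section~\ref{sec:encode} with
\[
m=\lfloor n/3\rfloor,\qquad D=m^{1/4},\qquad p=D/m,\qquad
\varepsilon=2m^{-1/16},\qquad s=\lceil m^{1/48}\rceil .
\]
Fix a strategy. Let $\alpha$ be the maximum of $\E|\widehat G\sd G|$ over the
pairs $(G,W)$ allowed in the theorem.

The learner can be run with the oracle $G(\Gamma)$ for any $\Gamma$, even one
with triangles. It \emph{probes} an edge of $K$ when it queries the
corresponding pair, directed from the lower-numbered part to the higher. A
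probe reveals whether the edge is in $\Gamma$. Every other query has the answer
$-$, whatever $\Gamma$ is. For an edge $e=uv$ of $K$, let $T_e$ be the part
containing neither $u$ nor $v$.

\subsubsection{Two constraints on the learner}
\begin{lemma}\label{lem:probe}
Let $\Gamma$ be triangle-free, let $e=uv$ be an edge of $K$, and run the
learner with the oracle $G(\Gamma)$.
(a) If $u$ and $v$ have no common neighbor in $\Gamma$, then $e$ is probed.
(b) If they have at least $s$ common neighbors, then $e$ is probed with
probability at most $\alpha/(s+1)$.
\end{lemma}

\begin{proof}
With the same random bits, the runs on $\Gamma$ and on $\Gamma\sd\{e\}$
coincide until $e$ is probed.

(a) Both graphs are triangle-free. By soundness the two runs output
$G(\Gamma)$ and $G(\Gamma\sd\{e\})$, so they do not coincide throughout.

(b) Here $e\notin\Gamma$. Take $G=G(\Gamma)$ and $W=G(\Gamma\cup\{e\})$, which
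has one error. If $e$ is probed, then $\widehat G$ agrees with $W$ on $e$. Each
common neighbor $w$ gives a violation of $W$ on $\{u,v,w\}$. So $\widehat G$
differs from $W$, and hence from $G$, on $uw$ or on $vw$. Together with $e$,
this makes at least $s+1$ wrong labels.
\end{proof}

\subsubsection{Counting probes of dangerous edges}
Let $\Gamma$ contain each edge of $K$ independently with probability $p$. Let
$\mathcal F$ be the family of triangle-free graphs and put
$\tau=\Pr[\Gamma\in\mathcal F]$. The inequality of \citet{harris} states that
decreasing events are nonnegatively correlated under a product measure. It
gives
\[
\tau\ge(1-p^3)^{m^3}\ge\exp(-2m^{3/4}).
\]
For $e=uv$ and an $s$-element set $S\subseteq T_e$, let
$B(e,S)=\{uw,vw:w\in S\}$. We estimate in two ways the quantity
\[
\Lambda=\sum_{e,S}\Pr\bigl[\Gamma\in\mathcal F,\ B(e,S)\subseteq\Gamma,\
e\text{ is probed}\bigr],
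\]
where the probability includes the learner's random bits.

For $B=B(e,S)$ we have
$\Pr[\Gamma\in\mathcal F,\ B\subseteq\Gamma]
=p^{2s}\Pr[\Gamma\cup B\in\mathcal F]\le p^{2s}\tau$.
So Lemma~\ref{lem:probe}(b) gives
\begin{equation}\label{eq:above}
\Lambda\ \le\ 3m^2\,\frac{m^s}{s!}\,p^{2s}\tau\cdot\frac{\alpha}{s+1}.
\end{equation}

For the lower estimate, fix the learner's random bits. The bound obtained will
not depend on them. If $e$ is probed, define for every other edge $f$
\[
\ell_e(f)=\begin{cases}
1&\text{if $f$ is not probed before $e$,}\\
1/p&\text{if $f$ is probed before $e$ and $f\in\Gamma$,}\\
0&\text{if $f$ is probed before $e$ and $f\notin\Gamma$.}
\end{cases}
\]
Consider a transcript $H$ whose next query probes $e$. For fixed $e$, these
transcripts are disjoint events. Each fixes the probed edges and leaves the
others independent. If $H$ has found an edge of $B$ absent, it contributes
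nothing. Otherwise, with $j$ edges of $B$ still unprobed,
\[
\Pr[H,\ B\subseteq\Gamma,\ \Gamma\in\mathcal F]
=p^{j}\Pr[H,\ \Gamma\cup B\in\mathcal F],
\qquad p^j=p^{2s}\prod_{f\in B}\ell_e(f).
\]
Summing over $H$, $S$ and $e$, the value of $\Lambda$ for these random bits is
\begin{equation}\label{eq:change}
p^{2s}\,\E\sum_{e\text{ probed}}L_e,\qquad\text{where}\quad
L_e=\sum_S\mathbf 1[\Gamma\cup B(e,S)\in\mathcal F]\prod_{f\in B(e,S)}\ell_e(f).
\end{equation}

\subsubsection{Controlling adaptivity}
Let $Y$ be a subset of one part and let $u$ lie in another part $U$. Call $u$
\emph{unlucky for $Y$} if, at some moment of the run, $q$ edges between $u$ and
$Y$ have been probed and fewer than $pq-\varepsilon D$ of them are in $\Gamma$.

Fix $Y$ and $U$. No edge is probed twice. The run therefore has the same
distribution if, for each $u\in U$, the successive probes between $u$ and $Y$
are answered from a separate tape of $m$ independent Bernoulli$(p)$ bits. A
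vertex can be unlucky only if some prefix of its tape falls short of its mean
by more than $\varepsilon D$. One bit $\xi$ satisfies
$\E\exp(\varepsilon(p-\xi))\le\exp(p\varepsilon^2/2)$. By Doob's maximal
inequality, a tape has such a prefix with probability at most
$\exp(-\varepsilon^2D/2)$. The tapes are independent, so more than
$\varepsilon^2m$ vertices of $U$ are unlucky for $Y$ with probability at most
\[
2^m\exp(-\varepsilon^4Dm/2)=2^m\exp(-8m).
\]
There are at most $6\cdot2^m$ choices of $(Y,U)$.

Let $\mathcal E$ be the event that $\Gamma$ is triangle-free, that all its
degrees are at most $4D$, and that for \emph{every} $(Y,U)$ at most
$\varepsilon^2m$ vertices of $U$ are unlucky for $Y$. Each degree has mean
$2D$, so by the Chernoff bound it exceeds $4D$ with probability at most
$\exp(-2D/3)$. The first two conditions are decreasing, so Harris's inequality
gives
\begin{equation}\label{eq:event}
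\Pr[\mathcal E]\ \ge\ \tau\bigl(1-3m\exp(-2D/3)\bigr)-6\cdot4^m\exp(-8m)
\ \ge\ (1-\varepsilon)\tau .
\end{equation}

\subsubsection{Typical edges}
Fix an outcome in $\mathcal E$. Order the edges of $K$ by the time they are
probed, with the unprobed edges last in any order. Define $c_e$ from this order
as in Theorem~\ref{thm:grid}.

For a vertex $v$ and a part $T$ not containing it, list the vertices $w\in T$
in the order of the edges $vw$. Put $r=\lceil\varepsilon m\rceil$. The
\emph{tails} of $(v,T)$ are the sets left after removing the first $jr$
vertices of this list, for $j=0,1,\dots,\lceil m/r\rceil$, the last being
empty. There are at most $3/\varepsilon$ tails.

Call $e=uv$ \emph{typical} if $u$ and $v$ are at distance at least $4$ in
$\Gamma$, if $u$ is unlucky for no tail of $(v,T_e)$, and if $v$ is unlucky for
no tail of $(u,T_e)$. The distance condition fails for $O(mD^3)$ edges. The
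other two fail for at most $3m\cdot2\cdot(3/\varepsilon)\cdot\varepsilon^2m$
edges. Here it does not matter that the tails depend on the run, because
$\mathcal E$ covers every set $Y$. So all but $O(\varepsilon m^2)$ edges are
typical. By Lemma~\ref{lem:probe}(a), every typical edge is probed.

\begin{lemma}\label{lem:typical}
Every typical edge satisfies
$L_e\ge\frac{m^s}{s!}\bigl[(1-c_e/m)^s-6s\varepsilon\bigr]$.
\end{lemma}

\begin{proof}
Let $e=uv$. Let $Q_u$ be the set of $w\in T_e$ with $uw$ probed before $e$, and
define $Q_v$ likewise. Then $c_e=|Q_u\cap Q_v|$. Give each $w\in T_e$ a weight
$y_w$:
\begin{itemize}
\item $y_w=1$ if $w\notin Q_u\cup Q_v$ and $w$ is at distance at least $3$ in
$\Gamma$ from both $u$ and $v$;
\item $y_w=1/p$ if $w\in Q_u\setminus Q_v$ and $uw\in\Gamma$, or if
$w\in Q_v\setminus Q_u$ and $vw\in\Gamma$;
\item $y_w=0$ otherwise.
\end{itemize}
Whenever $y_w>0$, we have $y_w=\ell_e(uw)\ell_e(vw)$.

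We claim that $\Gamma\cup B(e,S)$ is triangle-free if all vertices of $S$ have
positive weight. A triangle would use an edge of $B(e,S)\setminus\Gamma$, say
$uw$. Its third vertex $v'$ lies in the part of $v$. The edge $uv'$ is not in
$B(e,S)$, so it is in $\Gamma$, and hence $v'\ne v$. Then $v'w$ is not in
$B(e,S)$ either, so it is in $\Gamma$. Thus $w$ is within distance $2$ of $u$,
which rules out $y_w=1$. If $y_w=1/p$, then $vw\in\Gamma$ because
$uw\notin\Gamma$. This puts $v$ within distance $3$ of $u$, a contradiction.
The claim gives
\[
L_e\ \ge\ \sum_{S}\prod_{w\in S}y_w .
\]

Next we bound the total weight. Only $O(D^2)\le\varepsilon m$ vertices are
within distance $2$ of $u$ or $v$. So the weights equal to $1$ sum to at least
$m-|Q_u\cup Q_v|-\varepsilon m$. The set $Q_v$ is an initial segment of the
list for $(v,T_e)$. Hence some tail $Y\subseteq T_e\setminus Q_v$ misses at
most $r-1\le\varepsilon m$ vertices of $T_e\setminus Q_v$. Since $u$ is not
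unlucky for $Y$, its number of neighbors in $Q_u\setminus Q_v$ is at least
\[
p|Q_u\cap Y|-\varepsilon D\ \ge\ p\bigl(|Q_u\setminus Q_v|-2\varepsilon m\bigr).
\]
The same holds with $u$ and $v$ exchanged. So the weights equal to $1/p$ sum to
at least $|Q_u\sd Q_v|-4\varepsilon m$, and altogether
$\sum_wy_w\ge m-c_e-5\varepsilon m$.

Each weight is at most $1/p$, and $s/p\le\varepsilon m$. Choosing the elements
of $S$ one at a time, we get
\[
s!\sum_S\prod_{w\in S}y_w\ \ge\ \Bigl(\sum_wy_w-\frac sp\Bigr)_+^{s}
\ \ge\ m^s\Bigl(1-\frac{c_e}m-6\varepsilon\Bigr)_+^{s}.
\]
Finally, $(x-\delta)_+^s\ge x^s-s\delta$ for $x\in[0,1]$ and $\delta\ge0$.
\end{proof}

\subsubsection{Combining the estimates}
Sum Lemma~\ref{lem:typical} over the typical edges. The $O(\varepsilon m^2)$
other edges each contribute at most $1$ to the sum in \eqref{eq:moment}. Since
every $L_e$ is nonnegative, on $\mathcal E$ we obtain
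\[
\sum_{e\text{ probed}}L_e\ \ge\
3m^2\,\frac{m^s}{s!}\Bigl(\frac2{s+2}-O(s\varepsilon)\Bigr).
\]
Insert this and \eqref{eq:event} into \eqref{eq:change}, and average over the
learner's random bits:
\[
\Lambda\ \ge\ 3m^2\,\frac{m^s}{s!}\,p^{2s}\tau
\Bigl(\frac2{s+2}-O(s\varepsilon)\Bigr).
\]
Comparing with \eqref{eq:above} yields
$\alpha\ge2-\frac2{s+2}-O(s^2\varepsilon)=2-O(m^{-1/48})$. \qed

\subsection{Proof of Proposition~\ref{prop:others}}
Choose distinct $a,b$ and put $s=n-2$. Let $G$ consist of $(a,b)$ and of
$(a,z),(z,b)$ for all $s$ other elements $z$. Let $W=G\setminus\{(a,b)\}$. If
$(a,b)$ is queried, then $\widehat G$ omits it, and also omits $(a,z)$ or
$(z,b)$ for every $z$. This gives at least $s+1=n-1$ errors. For a
deterministic strategy, take $(a,b)$ to be its first query.

Random-R is equivalent to giving the pairs independent uniform times in
$[0,1]$, and querying each pair that is still unlabeled at its time. Before
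$(a,b)$ is queried, all labels agree with $G$. So $(a,b)$ can be deduced only
by rule (i), after both $(a,z)$ and $(z,b)$ have been queried for some $z$. It
is therefore queried with probability at least
\[
\int_0^1(1-t^2)^s\,dt\ \ge\ \int_0^{1/\sqrt s}(1-st^2)\,dt=\frac2{3\sqrt s}.
\]
The bound follows from $(s+1)/\sqrt s\ge\sqrt{s+2}$. \qed

\subsection{Proof of Theorem~\ref{thm:full}}
Fix $W$. Consider the finite zero-sum game in which the players choose strict
orders $O$ and $G$, with payoff $|O\sd G|-\frac85|W\sd G|$. By the minimax
theorem, it suffices to find, for each distribution $\lambda$ of $G$, a random
$O$ independent of $G$ with nonpositive expected payoff.

Let $M=\{e:\Pr[e\in G]>\frac12\}$, which is asymmetric. Put
$x_e=\Pr[e\in M\sd G]$ and $\mu=\sum_ex_e$. The majority label minimizes the
error probability of each pair, so $\mu\le\E|W\sd G|$.

Let $O_1$ be the output of Pivot with the oracle $M$, and let $F=O_1\sd M$ be
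the set of changed pairs. For each $G$, inequality \eqref{eq:charge} says that
$\E|F|\le3\,\E|F\cap(M\sd G)|$. Averaging over $G$, which is independent of
$F$, gives
\[
\E\sum_{e\in F}(1-3x_e)\le0,
\qquad\text{while}\qquad
\E|O_1\sd G|=\mu+\E\sum_{e\in F}(1-2x_e).
\]
Let $O_2$ be an independent sample from $\lambda$. Then
\[
\E|O_2\sd G|=\sum_e2x_e(1-x_e)\ \le\ 2\mu-2\,\E\sum_{e\in F}x_e^2 .
\]
Take $O=O_1$ with probability $\frac25$, and $O=O_2$ otherwise. Since
$1-2x-3x^2=\frac43(1-3x)-\frac13(1-3x)^2$, we get
\[
\E|O\sd G|\ \le\ \frac85\mu+\frac25\,\E\sum_{e\in F}(1-2x_e-3x_e^2)
\ \le\ \frac85\mu .
\]

For the lower bound, let $W=\{(a,b),(b,c)\}$. Flipping any one of $(a,b)$,
$(b,c)$, $(a,c)$ gives a strict order at distance $1$ from $W$. Every strict
order differs from $W$ on $j\ge1$ of these three pairs, so its distances to the
three orders sum to at least $j(j-1)+(3-j)(j+1)=j+3\ge4$. Hence one of the
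three is at expected distance at least $\frac43$ from $O$. \qed

\end{document}
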